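# Counting the spurious solutions of the non-smooth primal-dual system for one-dimensional total variation denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type methods for non-smooth operators have been applied to the primal-dual equations of total variation denoising without smoothing and without a bound on the dual variable. We study the limits of any convergence theory for this system, in one dimension and with the standard finite difference discretization. Fix a $C^1$ signal and the fidelity parameter, and take $n$ samples with independent Gaussian noise of level $\sigma$, where $1/n\le\sigma\le\sigma_0$. With probability tending to one, the system has a single solution if the fidelity parameter is below an explicit threshold. Above the threshold it has $\exp(n^{o(1)}\sqrt{n/\sigma})$ solutions, and the same count holds in every max-norm ball of fixed radius about the minimizer. Only one solution is the denoised signal, but each attracts the generalized Newton method quadratically. We also determine, up to a constant factor, the best radius of convergence of single step methods, and we find the best contraction factor for those whose matrix is continuous at the minimizer. An example shows that Newton's method can reach a spurious solution when started at the datum.

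## 1 Introduction

Many methods for a non-differentiable equation $F(x)=0$ have the single step form

$$x_{k+1}=x_k-L(x_k)^{-1}F(x_k),\qquad k\ge0, \tag{1}$$

where $L(x)$ is built from derivatives or divided differences. Amat, Argyros, Busquier, Hernández-Verón and Martínez [1] give a common analysis of these methods. Their local theorem provides a ball of convergence, a contraction factor and a ball of uniqueness. As an application, they use Steffensen's method on a one-dimensional discretization of the denoising system

$$-\nabla\cdot w+\lambda(u-f)=0,\qquad w|\nabla u|-\nabla u=0. \tag{2}$$

This is the system of Chan, Golub and Mulet [5] with its smoothing parameter set to zero.

Let $n\ge2$, $\lambda>0$, $\alpha=n/\lambda$ and $f\in\mathbb R^n$. For $x=(u,w)\in\mathbb R^n\times\mathbb R^{n-1}$, put $p_i=u_{i+1}-u_i$ and $w_0=w_n=0$. We take $F(x)=0$ to be

$$\begin{cases}\alpha^{-1}(u_i-f_i)-(w_i-w_{i-1})=0,&1\le i\le n,\\ w_i|p_i|-p_i=0,&1\le i<n.\end{cases} \tag{3}$$

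The scheme printed in [1, Section 4.1] differs from (3): it uses two backward differences, fixes the end values, and reverses the sign of the fidelity term in (2). Our results concern the standard discretization (3), which corresponds to the energy

$$E(u)=\sum_{i=1}^{n-1}|p_i|+\frac1{2\alpha}\sum_{i=1}^n(u_i-f_i)^2 .$$

The denoised signal is the minimizer $u^*$ of $E$. It gives a zero $x^*=(u^*,w^*)$ of $F$, and we call every other zero *spurious*.

It is well known that the optimality conditions for $E$ also contain the inequalities $|w_i|\le1$, which (3) omits. The Newton methods in [4, 5, 7, 8] work with regularized problems. A related effect, the locking of vanishing components in reweighting algorithms, is discussed in [6]. We know of no earlier estimate for the number of zeros of (3) or for their distance from $x^*$. These quantities restrict all methods (1) at once, because no choice of $L$ moves an iterate away from a zero.

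Our main aim is to count the zeros for a typical noisy signal. Let $f_i=g(i/n)+\sigma\xi_i$, where $g\in C^1[0,1]$ and $\lambda$ are fixed, the $\xi_i$ are independent standard normal variables, and $1/n\le\sigma\le\sigma_0$. Set

$$\Gamma=\max_{0\le y\le1}\Big|\int_0^yg-y\int_0^1g\Big| .$$

We prove that, with probability tending to one, the zero is unique if $\lambda\Gamma<1$, in which case the denoised signal is constant. If $\lambda\Gamma>1$, then with probability tending to one the number $N$ of zeros satisfies

$$c\sqrt{n/\sigma}\ \le\ \log N\ \le\ \sqrt{n/\sigma}\,(\log n)^{C\log\log n}.$$

The same bounds hold in any max-norm ball of fixed radius about $x^*$. At a fixed noise level, therefore, $N=\exp(n^{1/2+o(1)})$.

The proof passes to partial sums, as in the taut string description of $u^*$ [10], and estimates the longest convex chain in the graph of a random walk with drift. Longest convex chains among independent uniform points are studied by Ambrus and Bárány [2], but the points here are strongly dependent. Our basic length scale is the cube root scale of monotone regression; see [11]. In the upper bound, the idea of bounding local times over a sequence of scales comes from the work of Angel, Balka and Peres [3] on increasing subsequences of random walks.

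Section 2 describes the zeros for arbitrary data and the behavior of (1) near them. Section 3 proves the count. Section 4 gives an example in which Newton's method goes from $(f,0)$ to a spurious zero, and Section 5 contains the conclusions.

## 2 Convergence analysis at the zeros of the system

Distances are measured in the max-norm unless stated otherwise. Write $F=F_1+F_2$, where $F_1$ retains the $n$ affine components of (3) and $F_2$ retains the other $n-1$. An index $t$ is a *jump* of $u$ if $p_t\ne0$, and it is *flat* otherwise. Put

$$S_t=\sum_{i\le t}f_i,\qquad U_t=\sum_{i\le t}u_i .$$

Then $(u,w)$ is a zero if and only if

$$U_t=S_t+\alpha w_t\quad(0\le t\le n),\qquad w_t=\operatorname{sign}p_t\ \text{ at every jump}. \tag{4}$$

In particular $u$ determines $w$, and any two zeros satisfy

$$\|w-w'\|_\infty\le\lambda\|u-u'\|_\infty. \tag{5}$$

### 2.1 The zeros and the radius of convergence

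For $J\subset\{1,\dots,n-1\}$, let $V_J$ be the space of vectors whose jumps lie in $J$. Let $u^J$ be the unique minimizer of $E$ on $V_J$.

**Theorem 1** *Let $f\in\mathbb R^n$.*

*(a) The $u$-components of the zeros of $F$ are exactly the vectors $u^J$. A zero is determined by its set of jumps, and $x^*$ is the only zero with $\|w\|_\infty\le1$.*

*(b) The zero is unique if and only if $u^*$ is constant, that is, if and only if $\max_t|S_t-tS_n/n|\le\alpha$.*

*(c) Suppose that $u^*$ is not constant. Let $\delta$ be the smallest nonzero $|p_t^*|$, and let $r_f$ be the distance from $x^*$ to the nearest spurious zero. Then*

$$\delta/2\le r_f\le\max\{1,\lambda\}\,\delta .$$

**Proof** A vector $u\in V_J$ minimizes $E$ on $V_J$ if and only if there is a $w$ with $F_1(u,w)=0$ and $w_i\in\partial|\cdot|(p_i)$ for all $i\in J$. The other components of $w$ are free Lagrange multipliers. Such a pair is a zero of $F$. Conversely, a zero satisfies these conditions when $J$ is its set of jumps. It satisfies them with $J=\{1,\dots,n-1\}$ exactly when $\|w\|_\infty\le1$. This proves (a).

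If $u^*$ is constant, it belongs to every $V_J$, so all the $u^J$ coincide. Otherwise $u^\emptyset\ne u^*$. The constant zero has $\alpha w_t=tS_n/n-S_t$, so (b) follows from (a).

If the jump set $J$ of a zero contains all jumps of $u^*$, then $u^J=u^*$. Thus a spurious zero is flat at some jump of $u^*$, which gives $r_f\ge\delta/2$.

For the other inequality, we first show that $f\mapsto u^J$ is nonexpansive. Let $(u,w)$ and $(u',w')$ correspond to $f$ and $f'$, and let $(a,b]$ be a maximal interval of indices on which $u-u'$ equals its maximum. If $b<n$, then $p_b<p_b'$, so $b\in J$ and $w_b\le w_b'$. The last inequality also holds if $b=n$. Similarly $w_a\ge w_a'$. Summing the affine equations over $(a,b]$ gives $\max(u-u')\le\|f-f'\|_\infty$, and we may interchange the two data.

Now let $|p_t^*|=\delta$, and let $J$ consist of all indices except $t$. Define $v_i=p_t^*/2$ for $i>t$ and $v_i=-p_t^*/2$ for $i\le t$. The pair $(u^*-v,w^*)$ satisfies the optimality conditions on $V_J$ for the datum $f-v$. Hence $\|u^J-(u^*-v)\|_\infty\le\delta/2$, and $0<\|u^J-u^*\|_\infty\le\delta$. We conclude by (5). □

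**Remark 2**

- No ball of convergence or uniqueness centered at $x^*$ has radius greater than $r_f$, whatever $L$ is. Over all choices of $L$, the radius $r_f$ is attained: if $0<\|x-x^*\|<r_f$, some invertible matrix maps $x-x^*$ to $F(x)$.
- There are at most $2^{n-1}$ zeros, with equality if $f_{i+1}-f_i>2\alpha$ for all $i$. In that case the polygon through $(0,0)$, the points $(t,S_t+\alpha)$ with $0<t<n$, and $(n,S_n)$ has strictly increasing slopes. By (4), every subset of its inner vertices defines a zero.

### 2.2 Local convergence analysis

For $s\in\{-1,0,1\}^{n-1}$, let $F^s$ be the quadratic map obtained from $F$ by replacing each $|p_i|$ with $s_ip_i$. For each $x$, choose $s(x)\in\{-1,1\}^{n-1}$ with $s_i(x)p_i=|p_i|$. The generalized Newton method is (1) with $L(x)=(F^{s(x)})'(x)$. We call a zero *nondegenerate* if $|w_i|\ne1$ at all its flat indices.

The convergence argument in the next theorem is the usual one for piecewise smooth equations [9]. It does not distinguish $x^*$ from the spurious zeros.

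**Theorem 3** *For almost every $f$, all zeros are nondegenerate. If $z$ is a nondegenerate zero and*

$$L(x)=(F^{s(x)})'(x)+O(\|x-z\|), \tag{6}$$

*then method (1) converges quadratically to $z$ from a neighborhood of $z$.*

**Proof** Let $t$ be a flat index of a zero, and let $a<t<b$ be the nearest jumps or endpoints. By (4),

$$\alpha w_t=\frac{(b-t)(S_a+\alpha w_a)+(t-a)(S_b+\alpha w_b)}{b-a}-S_t,\qquad w_a,w_b\in\{-1,0,1\}.$$

Thus $|w_t|=1$ places $f$ on one of finitely many hyperplanes.

Let $s$ agree with the signs of $z$ at its jumps, and let $(\dot u,\dot w)$ lie in the kernel of $(F^s)'(z)$. At a jump, $|p_i|\dot w_i=0$. At a flat index, $(s_iw_i-1)\dot p_i=0$, so $\dot p_i=0$. Summation by parts in the affine equations gives

$$\alpha^{-1}\sum\dot u_i^2=-\sum\dot w_i\dot p_i=0 .$$

Hence $\dot u=0$ and then $\dot w=0$, so these finitely many matrices are invertible.

For $x$ near $z$ and $s=s(x)$, we have $F^s(x)=F(x)$ and $F^s(z)=0$, and $L(x)^{-1}$ is uniformly bounded. The next iterate therefore satisfies

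$$x^+-z=L(x)^{-1}\big(L(x)(x-z)-F^s(x)+F^s(z)\big)=O(\|x-z\|^2).\qquad\square$$

**Remark 4** The generalized Newton–Steffensen method of [1] has

$$L(x)=F_1'(x)+[x-aF_2(x),\,x+bF_2(x);F_2].$$

Both nodes have the same $u$-component as $x$, so $F=F^{s(x)}$ on the segment between them. Take as divided difference the mean of the derivative of this smooth piece over the segment. Then $L(x)=(F^{s(x)})'(x+\frac{b-a}2F_2(x))$, which satisfies (6). With the same convention, Steffensen's method is the case $a=0$, $b=1$ on the invariant affine set $F_1=0$.

The local theorem of [1] concerns matrices that are continuous at the solution. Its conditions $(a_1)$–$(a_3)$ at a zero $z$ imply that, for some invertible $B$ and as $x\to z$,

$$L(x)\to B,\qquad\|B^{-1}(F(x)-L(x)(x-z))\|\le(q+o(1))\|x-z\|. \tag{7}$$

Here $q$ is the number $v(0)$ of [1], and the contraction factor obtained there is at least $q$. Let $\omega(z)$ be the largest $|w_i|$ over the flat indices of $z$, with $\omega(z)=0$ if there are none.

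**Theorem 5** *If (7) holds in some norm, then $q\ge\min\{\omega(z),1\}$. At $z=x^*$, the value $q=\omega(x^*)$ is attained by a constant matrix $L$ in a suitable norm.*

**Proof** Let $A=(F^s)'(z)$ with $s_i=\operatorname{sign}p_i$, so that $s_i=0$ at flat indices. The kernel argument above shows that $A$ is invertible. Let $e_i$ be the unit vector of the $i$th nonlinear equation. For $y=(\dot u,\dot w)$,

$$F(z+y)=Ay+\sum_{i\text{ flat}}w_i|\dot p_i|e_i+O(\|y\|^2), \tag{8}$$

and at a flat index the $e_i$-component of $Ay$ is $-\dot p_i$.

Suppose that $\omega=\omega(z)>0$ is attained at $i$. Put $y=A^{-1}e_i$ and $y'=B^{-1}e_i$. For $\tau>0$, (8) gives $F(z\pm\tau y)=\tau(w_i\pm1)e_i+O(\tau^2)$. By (7), $\|y-(1\pm\omega)y'\|\le q\|y\|$ for both signs. Since

$$2\omega y=(1+\omega)\big(y-(1-\omega)y'\big)-(1-\omega)\big(y-(1+\omega)y'\big),$$

we obtain $\omega\le q\max\{1,\omega\}$.

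For $L\equiv A$ and the norm $\|Ay\|_\infty$, formula (8) gives (7) with $q=\omega$. □

## 3 Counting the zeros for a noisy signal

We work under the conditions (H):

- $(h_1)$ The function $g\in C^1[0,1]$ and the numbers $\lambda,\sigma_0>0$ are fixed.
- $(h_2)$ The datum is $f_i=g(i/n)+\sigma\xi_i$, with independent standard normal $\xi_i$.
- $(h_3)$ The noise level may depend on $n$, and $1/n\le\sigma\le\sigma_0$.

Throughout, $n$ is large, and "with high probability" means with probability tending to one. The letters $c,C$ denote positive constants independent of $n$ and $\sigma$, which may change from line to line. Put

$$K=\max\{1,\|g'\|_\infty\},\qquad\ell=\lceil(\sigma n)^{2/3}\rceil,\qquad\Delta=\sigma/\sqrt\ell .$$

Then

$$\Delta\le\ell/n\le3\Delta,\qquad n/\ell\ge cn^{1/3},\qquad n\ell^{-3/4}\asymp\sqrt{n/\sigma}. \tag{9}$$

Write $W_t=\sum_{i\le t}\xi_i$ and $[a,b;S]=(S_b-S_a)/(b-a)$. A *convex chain* is a sequence of integers $t_0<\dots<t_k$ in $[0,n]$ whose slopes $[t_{j-1},t_j;S]$ increase strictly. The $t_j$ are its *vertices*, and pairs of consecutive vertices are its *links*. Every subsequence of a convex chain is a convex chain.

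### 3.1 Preliminary estimates

The Gaussian tail bound and the law of large numbers show that, with high probability,

$$|W_b-W_a|\le3\sqrt{(b-a)\log n}\quad(0\le a<b\le n),\qquad\sum\xi_i^2\le2n. \tag{10}$$

A *run* of a zero is a maximal sequence of consecutive jumps with the same sign.

**Lemma 6** *Suppose that (H) and (10) hold. Every zero has at most $C$ runs. Each run is a convex chain for $f$ or for $-f$, with slopes in $[-C,C]$. At every jump $t$ of $u^*$,*

$$\max\{|u_t^*-g(t/n)|,\ |u_{t+1}^*-g(t/n)|\}\le\eta:=C\Big(\frac{\sigma^2\log n}n\Big)^{1/3}. \tag{11}$$

**Proof** By Theorem 1, every zero has $E(u)\le E(0)\le C$. Since $u$ and $f$ have the same mean, it follows that $\|u\|_\infty\le C$ and $\sum(u_i-f_i)^2\le Cn$. By (4) and the Cauchy–Schwarz inequality,

$$|w_b-w_a|\le C\sqrt{(b-a)/n}.$$

Thus jumps of opposite signs are at least $cn$ apart, and every jump is at least $cn$ from both endpoints. This bounds the number of runs. Between consecutive jumps $a<b$ of one run, (4) shows that $u=[a,b;S]$. This proves the assertion about chains.

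Let $t$ be an upward jump of $u^*$, and put $d=\lceil\ell(\log n)^{1/3}\rceil=o(n)$. Then $u^*$ is nondecreasing on $(t-d,t+d]$. Since $w_t^*=1\ge w_{t\pm d}^*$, (4) gives

$$[t-d,t;S]\le u_t^*<u_{t+1}^*\le[t,t+d;S].$$

Both outer terms are within $Kd/n+3\sigma\sqrt{(\log n)/d}$ of $g(t/n)$, which gives (11). Downward jumps are treated in the same way. □

### 3.2 Construction of a long convex chain

We find about $\ell^{1/4}$ vertices in each of a positive fraction of the blocks of length $\ell$, and then join these short chains.

**Lemma 7** *Suppose that (H) holds and that $g'\ge\kappa>0$ on a fixed interval $I\subset[0,1]$ of positive length. With high probability, $nI$ contains a convex chain with at least $cn\ell^{-3/4}$ vertices, all of whose links $(a,b)$ satisfy*

$$g(a/n)-C\Delta\le[a,b;S]\le g(b/n)+C\Delta. \tag{12}$$

**Proof** Put $m=\lceil\sqrt\ell\rceil$, $\varepsilon=m^{-1/2}$ and $k=\lfloor\ell^{1/4}/120\rfloor$.

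*Step 1: a return time.* Let $\tau=\inf\{t\ge m:0<W_t\le\varepsilon\}$ for an infinite standard Gaussian walk. Put

$$\zeta=e^{-1/\ell},\qquad V=1+\sum_{t\ge1}\frac{\zeta^t\varepsilon}{\sqrt{2\pi t}}.$$

The terms with $t\le\ell$ give $V\ge\ell^{1/4}/10$. The density of $W_t$ is at most $(2\pi t)^{-1/2}$ everywhere, and at least $(2\pi t)^{-1/2}(1-\frac1{2t})$ on $(0,\varepsilon]$. Therefore

$$V-3\le\sum_{t\ge m}\zeta^t\,\mathbb P(0<W_t\le\varepsilon)\le V\,\mathbb E\zeta^\tau.$$

The left inequality uses $\sum_{1\le t<m}\varepsilon(2\pi t)^{-1/2}<1$ and $\sum_{t\ge1}(2t)^{-1}(2\pi t)^{-1/2}<1$. The right inequality follows from the strong Markov property at $\tau$.

For independent copies $\tau_1,\dots,\tau_k$ of $\tau$, we obtain $\mathbb E\zeta^{\tau_1+\dots+\tau_k}\ge1-3k/V\ge3/4$. Hence

$$\mathbb P(\tau_1+\dots+\tau_k\le\ell)\ge3/4-e^{-1}>1/3. \tag{13}$$

This also holds when $k=0$.

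*Step 2: a chain in one block.* Consider a block $[a,a+\ell]$. Set $t_0=a$ and $\mu_j=g(a/n)+j\sigma\varepsilon/m$. For $0\le j<k$, let $t_{j+1}$ be the first $t\ge t_j+m$ such that

$$0<S_t-S_{t_j}-\mu_j(t-t_j)\le\sigma\varepsilon .$$

Call the block *successful* if $t_0,\dots,t_k$ all exist within it. In that case $\mu_j<[t_j,t_{j+1};S]\le\mu_{j+1}$. Since $k\sigma\varepsilon/m\le\Delta$, these $k+1$ vertices form a convex chain with slopes in

$$\big(g(a/n),\,g(a/n)+\Delta\big]. \tag{14}$$

For $a<i\le a+\ell$, let $j(i)$ be the largest $j\le k$ with $t_j<i$, and put $\theta_i=(g(i/n)-\mu_{j(i)})/\sigma$. Each $\theta_i$ is determined by the noise before time $i$, and $|\theta_i|\le(3K+1)/\sqrt\ell$ by (9). Define a probability measure $\mathbb Q$ by the density

$$Z=\exp\Big(-\sum\theta_i\xi_i-\tfrac12\sum\theta_i^2\Big),$$

where the sums run over the block. Successive conditioning shows that $\mathbb EZ^2\le e^{(3K+1)^2}$. It also shows that, under $\mathbb Q$, the variables $\xi_i+\theta_i=(f_i-\mu_{j(i)})/\sigma$ are independent and standard normal.

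By (13), success has $\mathbb Q$-probability at least $1/3$. By the Cauchy–Schwarz inequality, its $\mathbb P$-probability is at least $c_1=e^{-(3K+1)^2}/9$.

*Step 3: selection of blocks.* Place $R\ge cn/\ell$ consecutive blocks in $nI$. Let $Y_j$ be the oscillation of $W$ on the $j$th block, divided by $\sqrt\ell$. Doob's inequality gives $\mathbb EY_j^2\le16$. Different blocks use independent noise, and $R\to\infty$. By Chebyshev's inequality, with high probability at least $c_1R/2$ blocks are successful and $\sum Y_j\le5R$.

Put $H=40/c_1$. Call a block *calm* if the average of $Y$ is at most $H$ over every interval of blocks containing it. The other blocks are covered by intervals on which the average exceeds $H$, and a minimal subcover has overlap at most two. So there are at most $10R/H=c_1R/4$ of them. At least $c_1R/4$ blocks are therefore both calm and successful.

Fix an integer $D$ with $\kappa(D-2)/2>2H+1$, and retain every $D$th such block.

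*Step 4: joining the chains.* Let two successive retained blocks begin at $a$ and $a'=a+d\ell$, where $d\ge D$. Let $t$ be the last vertex in the first block. Since that block is calm, the contribution of the noise to $[t,a';S]$ has modulus at most

$$\frac{\sigma\sqrt\ell\,dH}{(d-1)\ell}\le2H\Delta .$$

The contribution of the signal is the mean of $g(i/n)$ over $t<i\le a'$. It is at least $g(a/n)+\kappa(D-2)\Delta/2$ and at most $g(a'/n)-\kappa(D-2)\Delta/2$. Thus

$$g(a/n)+\Delta<[t,a';S]<g(a'/n). \tag{15}$$

By (14) and (15), the retained chains together form a convex chain. It has at least $c(k+1)R\ge cn\ell^{-3/4}$ vertices. Since $g(\cdot/n)$ varies by at most $3K\Delta$ on a block, the same two formulas give (12). □

### 3.3 An upper bound for all convex chains

A short piece of a convex chain is close to a line, and a random walk approaches a line in only about $\sqrt R$ of $R$ consecutive cells. We use this observation at $O(\log\log n)$ scales.

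**Lemma 8** *Suppose that (H) holds, and fix $C_0>0$. With high probability, every convex chain with slopes in $[-C_0,C_0]$ has at most $n\ell^{-3/4}(\log n)^{C\log\log n}$ vertices.*

**Proof** All chains in this proof have slopes in $[-C_0,C_0]$. For $1\le\beta\le\ell^{1/4}$, let $T(\beta)$ be the largest number of vertices of a convex chain whose span $t_k-t_0$ is at most $\ell/\beta^2$ and whose slopes lie in an interval of length $\Delta/\beta$.

We use the following splitting rule. Partition the integers into intervals, called cells, and the slopes into intervals, called bins. Suppose that a convex chain has vertices in $N_1$ cells and slopes in $N_2$ bins. Delete each link that joins different cells, and each link whose bin differs from that of the preceding link. Since vertices and slopes both increase, at most $N_1+N_2$ pieces remain. Each piece has its vertices in one cell and its slopes in one bin.

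Take cells of $\ell$ integers and bins of length $\Delta$. By (9), every chain then has at most

$$C(n/\ell)\,T(1) \tag{16}$$

vertices.

*Step 1: visits to a line.* Fix $C_1\ge1$. Consider a deterministic affine function $\varphi$, an integer $1\le m\le n$, and $R$ consecutive indices $j$ with $0\le jm\le n$. Call $j$ a *visit* if

$$|W_{jm}-\varphi(jm)|\le C_1\sqrt{m\log n}. \tag{17}$$

Given the walk up to time $jm$, the probability that $j+d$ is a visit is at most $C_1\sqrt{(\log n)/d}$.

Let $X$ count the visits among all but the first of the $R$ indices, and put $\nu=2C_1\sqrt{R\log n}$. Summing over increasing $h$-tuples of indices and conditioning successively gives $\mathbb E\binom Xh\le\nu^h$. Hence $\mathbb E(1+\frac1{2\nu})^X\le2$. Since $\log(1+\frac1{2\nu})\ge\frac1{3\nu}$, we obtain

$$\mathbb P(X\ge30\nu\log n)\le2n^{-10}.$$

Call $\varphi$ a *grid line* if both its coefficients lie in $n^{-1}\mathbb Z\cap[-n^2,n^2]$. There are $O(n^9)$ choices of a grid line, an integer $m$ and a range of indices. So, with high probability, every such choice has at most

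$$C\sqrt R\,\log^2n \tag{18}$$

visits.

*Step 2: passing to a finer scale.* Assume (10) and (18), with $C_1$ sufficiently large in terms of $K$. We claim that

$$T(\beta)\le C\,\frac{\beta'}\beta\,(\log n)^2\,T(\beta')\qquad\text{if }1\le\beta\le\beta'\le\min\{2\beta^3,\ell^{1/4}\}. \tag{19}$$

Put $M=\ell/\beta^2$ and $m=\lceil\ell/\beta'^2\rceil$, and use the cells $[jm,(j+1)m)$. A chain counted by $T(\beta)$ lies in $R\le M/m+2\le3(\beta'/\beta)^2$ consecutive cells. If its span is less than $m$, it meets at most two of them.

Suppose that its span is at least $m$. At each vertex, $S$ differs from its chord over $[t_0,t_k]$ by at most

$$M\Delta/\beta=\sigma\sqrt\ell/\beta^3\le2\sigma\sqrt m .$$

The partial sums of the signal differ from their own chord by at most

$$KM^2/n\le3K\sigma\sqrt\ell/\beta^4\le6K\sigma\sqrt m .$$

Thus, at each vertex, $W$ is within $(2+6K)\sqrt m$ of its chord $\varphi$ over $[t_0,t_k]$.

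By (10), the slope of $\varphi$ has modulus at most $3\sqrt{(\log n)/m}$, and both coefficients of $\varphi$ have modulus at most $n^2$. Moving from a vertex to the left endpoint of its cell changes $W-\varphi$ by at most $6\sqrt{m\log n}$. Rounding $\varphi$ to a grid line changes it by at most $2$ on $[0,n]$. Hence each cell containing a vertex gives a visit (17) to this grid line.

By (18), the chain meets at most $C(\beta'/\beta)\log^2n$ cells. Its slopes lie in $\lceil\beta'/\beta\rceil$ bins of length at most $\Delta/\beta'$. A cell has span $m-1\le\ell/\beta'^2$, so the splitting rule proves (19).

*Step 3: the finest scale.* For $\beta=\ell^{1/4}$, the span is at most $M=\sqrt\ell$, and the slopes lie in an interval of length $\sigma M^{-3/2}$. They therefore lie in one of $O(n)$ fixed intervals of twice that length.

A given link of length $d\le M$ has a normally distributed slope of variance $\sigma^2/d$. This slope lies in a given one of the fixed intervals with probability at most $1/M$. For a given sequence of vertices, the slopes are independent. Given the first vertex, there are at most $M^k/k!$ choices of $k$ further vertices. Consequently

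$$\mathbb P\big(T(\ell^{1/4})>k\big)\le Cn^2/k!,$$

which tends to zero for $k=\lceil\log n\rceil$.

*Step 4: iteration.* Put $\beta_0=1$ and $\beta_{j+1}=\min\{2\beta_j^3,\ell^{1/4}\}$. This sequence reaches $\ell^{1/4}$ in $O(\log\log n)$ steps. Multiplying the inequalities (19) and using Step 3 gives $T(1)\le\ell^{1/4}(\log n)^{C\log\log n}$. The lemma follows from (16). □

### 3.4 The number of zeros

We can now prove the main result. Let $N(r)$ be the number of zeros at distance at most $r$ from $x^*$, so that $N(\infty)$ is the total number.

**Theorem 9** *Suppose that the conditions (H) hold.*

*(a) If $\lambda\Gamma<1$, then with high probability $F$ has exactly one zero.*

*(b) If $\lambda\Gamma>1$ and $r\in(0,\infty]$ is fixed, there are $c,C>0$, depending only on $g,\lambda,\sigma_0,r$, such that with high probability*

$$c\sqrt{n/\sigma}\ \le\ \log N(r)\ \le\ \sqrt{n/\sigma}\,(\log n)^{C\log\log n} \tag{20}$$

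*and*

$$r_f\le C\Big(\frac{\sigma^2\log n}n\Big)^{1/3},\qquad\omega(x^*)\ge1-\frac{C\sqrt{\log n}}n. \tag{21}$$

*(c) Almost surely, every zero has a neighborhood from which the generalized Newton method and the generalized Newton–Steffensen methods of Remark 4 converge to it quadratically.*

**Proof** Part (c) follows from Theorem 3, since $f$ has a density. For the rest, we work on the event (10), on which

$$n^{-1}\max_t|S_t-tS_n/n|=\Gamma+o(1). \tag{22}$$

Part (a) now follows from Theorem 1(b). Assume from here on that $\lambda\Gamma>1$. We apply Lemmas 7 and 8 to both $f$ and $-f$.

*The upper bound.* By Lemmas 6 and 8 and by (9), every zero has at most $k_n=\sqrt{n/\sigma}\,(\log n)^{C\log\log n}$ jumps. A zero is determined by its jumps, so $N(\infty)\le n^{k_n}$. Increasing $C$ gives the upper bound in (20).

*An interval on which $u^*$ rises with $g$.* We have $|U_t^*-S_t|\le n/\lambda$ and $U_n^*=S_n$. By (22), it follows that $\max u^*-\min u^*\ge c$. Since there are at most $C$ runs, the jumps of some run have total height at least a constant $c_2>0$. By symmetry, suppose that this run is upward.

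Put $\kappa=c_2/4$. Divide $[0,1]$ into a fixed number $P$ of equal intervals, so that $g'$ oscillates by at most $\kappa$ on each and $2K\max\{1,\lambda\}/P\le r$. For one of these intervals, the jumps $t$ of the run with $t/n$ in the interval have total height at least $c_2/P$. Let $t_-$ and $t_+$ be the first and last of them. By (11),

$$g(t_+/n)-g(t_-/n)\ge c_2/P-2\eta\ge c_2/(2P).$$

The mean value theorem gives $g'\ge2\kappa$ somewhere on that interval, and hence $g'\ge\kappa$ on all of it. It also gives $t_+-t_-\ge c_3n$, where $c_3=c_2/(2KP)$.

*The lower bound.* Fix a partition of $[0,1]$ with mesh at most $c_3/6$. With high probability, Lemma 7 holds simultaneously on all its intervals on which $g'\ge\kappa$. One such interval lies in the middle third of $[t_-/n,t_+/n]$. Let $t_0<\dots<t_k$ be the corresponding chain, so that $k+1\ge c\sqrt{n/\sigma}$.

Both $t_0-t_-$ and $t_+-t_k$ are at least $c_3n/3$. From (10) and $g'\ge\kappa$, we obtain a constant $c_4>0$ such that

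$$g(t_-/n)+c_4\le[t_-,t_0;S]\le g(t_0/n)-c_4,$$

$$g(t_k/n)+c_4\le[t_k,t_+;S]\le g(t_+/n)-c_4 .$$

Since $\eta$ and $\Delta$ tend to zero, (11) and (12) give

$$u^*_{t_-}<[t_-,t_0;S]<[t_0,t_1;S]<\dots<[t_k,t_+;S]<u^*_{t_++1}. \tag{23}$$

Choose any subset $J$ of $\{t_0,\dots,t_k\}$. On $[t_-,t_+]$, replace $U^*$ by the polygon through the points $(t,S_t+\alpha)$ with $t\in J\cup\{t_-,t_+\}$. The values at $t_\pm$ do not change, because $w^*_{t_\pm}=1$. Call the new sequence $U$, let $u$ be its increments, and put $w=(U-S)/\alpha$.

By (23), the jumps of $u$ in $[t_-,t_+]$ are exactly $J\cup\{t_-,t_+\}$. All of them are upward, and $w=1$ at each. Elsewhere nothing has changed. Thus (4) holds, and different subsets give different zeros. On $(t_-,t_+]$, both $u$ and $u^*$ lie between $u^*_{t_-}$ and $u^*_{t_++1}$, so

$$\|u-u^*\|_\infty\le K/P+2\eta\le2K/P .$$

By (5), all these zeros are within $r$ of $x^*$. Hence $N(r)\ge2^{k+1}$, which completes the proof of (20).

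*The bounds (21).* The vector $u^*$ has a jump, and by (11) each of its jumps has height at most $2\eta$. Theorem 1(c) gives the first bound.

Let $t$ be the first jump of $u^*$. The proof of Lemma 6 gives $t\ge cn$, so $t-1$ is a flat index. By (10),

$$1-|w^*_{t-1}|\le|w_t^*-w^*_{t-1}|=\lambda|u_t^*-f_t|/n\le C\sqrt{\log n}/n .$$

This gives the second bound. □

## 4 An example with the datum as starting point

The zeros above attract nearby starting points. We now show that a spurious zero can also attract the natural starting point $(f,0)$.

**Theorem 10** *Let $n=\lambda=4$. For a nonempty open set of data $f$, the generalized Newton method started at $(f,0)$ is well defined and converges quadratically to a spurious zero.*

**Proof** Put $\gamma=1/19$, and let $f$ have increments $(1+\gamma,2\varepsilon,1+\gamma)$, where $\varepsilon>0$ is chosen below. Then $w^*=(1,1,1)$ and $p^*=(\gamma,2\varepsilon,\gamma)$.

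The iterates satisfy $F_1=0$ and, by symmetry, $w_1=w_3$. Use the coordinates $d=1-w_1$ and $\theta=p_2/(2\varepsilon)$. Then

$$p_1=p_3=\gamma+d+\varepsilon(1-\theta),\qquad w_2=1-d+\varepsilon(1-\theta),$$

and $d_0=\theta_0=1$. For the signs $s=(1,1,1)$, the Newton equations are

$$\begin{aligned}(\gamma+2d+\varepsilon(1-\theta))\,d^+&=d\,(d+\varepsilon(\theta^+-\theta)),\\(d-\varepsilon)(\theta^+-\theta)&=-\theta\,(d^+-\varepsilon(1-\theta)).\end{aligned} \tag{24}$$

After eliminating $u$, the Newton matrix acts on the remaining direction $\dot w=(1,0,-1)$ by the factor $p_1+2d$. This factor and $p_1$ are positive throughout what follows.

*First stage.* Suppose that $M\varepsilon\le d\le1$ and $0<\theta\le2$, where $M$ is a large constant. In the unknowns $d^+/d$ and $\theta^+/\theta$, system (24) is an $O(\varepsilon/d)$ perturbation of a uniformly invertible triangular system. It has a unique solution, and

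$$\frac{d^+}d=\frac d{\gamma+2d}+O(\varepsilon),\qquad\frac{\theta^+}\theta=\frac{\gamma+d}{\gamma+2d}+O(\varepsilon/d), \tag{25}$$

with absolute implied constants. Thus $|d^+|\le2d/3$. Since $\gamma+d^2/(\gamma+2d)=(\gamma+d)^2/(\gamma+2d)$, the quantity $\theta/(\gamma+d)$ is multiplied by $1+O(\varepsilon/d)$.

If $d_0,\dots,d_k\ge M\varepsilon$, then $\sum_{j\le k}\varepsilon/d_j\le3/M$. Induction gives

$$\theta_j=(1+O(1/M))\,\frac{\gamma+d_j}{\gamma+1},\qquad j\le k+1. \tag{26}$$

Fix $M$ so large that the first factor lies in $[1/2,3/2]$. This also maintains the condition $0<\theta_j\le2$.

Fix a large $k$. For $\varepsilon=0$, recursion (24) is well defined and all $d_j$ are positive. Increase $\varepsilon$ until one of the inequalities $d_j>M\varepsilon$, $j\le k$, first becomes an equality. Since the $d_j$ decrease, this happens at $j=k$, and $0<\varepsilon\le(2/3)^k/M$. For this value of $\varepsilon$, (25) gives $d_{k+1}=O(M^2\varepsilon^2)$. Since $\gamma/(\gamma+1)=1/20$, (26) shows that, for large $k$,

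$$|d_{k+1}|\le\varepsilon/10,\qquad0<\theta_{k+1}\le1/10 .$$

*Second stage.* Put $y=d/\varepsilon$ and suppose that $|y|,|\theta|\le1/10$. The first Newton equation is

$$(\gamma+O(\varepsilon))\,y^+=\varepsilon y\,(y+\theta^+-\theta).$$

For $s_2=1$ and $s_2=-1$, the second equation is, respectively,

$$(1-y)\theta^+=\theta(y^+-y+\theta),\qquad(2+O(\varepsilon))\theta^+=\varepsilon\theta(y^+-y+\theta^+-\theta).$$

For small $\varepsilon$, both systems are invertible and give $|y^+|\le|y|/4$ and $|\theta^+|\le|\theta|/4$. Therefore $(d,\theta)\to(0,0)$. The limit has $p_2=0$ and $w_2=1+\varepsilon$, so it is spurious and nondegenerate. The convergence is quadratic by Theorem 3.

This zero persists under small changes of $f$, and the neighborhood in Theorem 3 can be chosen uniformly for nearby data. The orbit enters that neighborhood after finitely many steps. Each step is continuous in $(x,f)$ along the orbit, since both signs give the same step when $p_2=0$. The conclusion therefore holds on an open set of data. □

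## 5 Conclusions

For a fixed $C^1$ signal with a fixed level of Gaussian noise and $\lambda\Gamma>1$, system (3) has $\exp(n^{1/2+o(1)})$ zeros in every fixed ball about the minimizer, with high probability. No single step method on this system then has a radius of convergence or uniqueness independent of the mesh. Under the local conditions of [1], no choice of decomposition, matrix or norm gives a contraction factor below $1-C\sqrt{\log n}/n$. These restrictions belong to the formulation (3). In particular, the constraint $\|w\|_\infty\le1$ removes every spurious zero.

The exponent $1/2$ in the count is exact. We do not claim that the factor $(\log n)^{C\log\log n}$ or the powers of $n$ in (21) are optimal. We have not treated two-dimensional images or the critical case $\lambda\Gamma=1$, and we have not estimated how often the start $(f,0)$ leads to a spurious zero when $n$ is large.
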